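# When the Noise of a Causal-StoNet Confounds: An Arithmetic Criterion for Identification, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic neural networks have been proposed as forward models for observational data. In the Causal-StoNet, the treatment is a visible unit inside such a network. However, when the network generates the data, the noise of the layer below the treatment is an unmeasured confounder, and it can have many more dimensions than the covariates. This paper determines when the average treatment effect is nevertheless identified. Consider a tanh layer of given width with unknown weights and noise variances, followed by arbitrary analytic treatment and outcome mechanisms. The effect is identified if and only if every neuron is used and the rows of the weight matrix are linearly independent *over the rationals*. One scalar covariate can therefore resolve a confounder of any dimension. For a known generic layer and covariates with at least exponential tails, the minimax error is $\exp\{-(\log n)^{1/\Delta+o(1)}\}$ whenever $\Delta\ge2$. Here $\Delta$ is the largest ratio of the size of a set of neurons to the number of covariates feeding it. For a sparse network of fixed size with all parameters unknown, the same criterion gives the rate $\sqrt{\log(np)/n}$.

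## 1 Introduction

Many empirical sciences need to estimate treatment effects from observational data. Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)$ the potential outcomes. Our targets are the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$ and its conditional version (CATE) $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. Most estimators, including augmented inverse probability weighting (AIPW), rest on the following assumption.

**Assumption 1** (Ignorability). $\{Y(0),Y(1)\}$ is independent of $A$ given $X$.

Fang and Liang (2024) introduced the Causal-StoNet, a network with Gaussian noise at each hidden neuron and the treatment as a visible unit in a middle layer. Their theory treats the noise as auxiliary and imposes Assumption 1 on the data. They also present the network as a model of how the data are generated. Under that second reading, the noise below the treatment reaches both $A$ and $Y$, so Assumption 1 generally fails. This raises the question:

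> *Does the law of $(X,A,Y)$ generated by a Causal-StoNet determine its treatment effect?*

There are two difficulties. (i) The noise variances are unknown, and there are no proxies or validation data. (ii) The neurons may outnumber the covariates that feed them, as is natural after covariate selection. The data then show a Gaussian convolution only along a proper subspace, where it cannot be inverted by Fourier methods. Our contributions are as follows.

1. **An exact criterion.** With analytic treatment and outcome mechanisms, the ATE is identified exactly when every first-layer neuron is used and their weight vectors satisfy no integer relation (Theorem 1). No condition on the real rank is needed.

2. **Minimax rates.** The difficulty of estimation is governed by the expansion of the graph between neurons and covariates. If some set of neurons outnumbers its covariates, no polynomial rate is possible. If the ratio is at least two, we find the exact exponent (Theorem 2).

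3. **High-dimensional estimation without ignorability.** For a sparse Causal-StoNet of fixed size, the ATE can be estimated at the rate $\sqrt{\log(np)/n}$, even if the upper layers are redundant and the Fisher information is singular (Theorem 3).

In summary, hidden noise invalidates covariate adjustment, but for almost all weights it leaves the treatment effect identified.

**Related Works.** Fang and Liang (2026) use stochastic networks for missing confounders. They derive model-based identification from recovery of the parameter up to loss-invariant transformations, and regard the noise level as essentially unidentifiable. Theorem 1 gives an explicit necessary and sufficient condition, over an infinite-dimensional class of mechanisms. Nonparametric identification by instruments or proxies (Newey and Powell, 2003; Miao et al., 2018) assumes completeness, which ordinarily calls for as many observed dimensions as latent ones.

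The hidden noise is a Berkson error. Wang (2004) treats parametric Berkson models, and Schennach (2013) treats nonparametric ones using an instrument. Küchenhoff (1995) and Shklyar (2015) identify an unknown Gaussian error variance in logistic regression, which is close to a one-neuron case of our problem. Deterministic tanh networks are identified by Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021). The last two works use complex singularities, which Gaussian noise removes.

Several of our tools have precedents. Identification at infinity goes back to Chamberlain (1986). Gaillac and Gautier (2021) use algebraic independence to identify random coefficient models whose regressors have limited variation. Coman and Poletsky (2010) bound polynomials on the curve $(e^z,e^{\alpha z})$ by interpolation and dimension counting, which is the noiseless antecedent of Theorem 2. The proof of Theorem 1(b) uses the Gaussian shift identity behind the recursion for logistic-normal integrals (Pirjol, 2013).

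## 2 A Brief Review of the Causal-StoNet

We take the tanh activation, put the treatment in the second hidden layer, and let the outcome be binary. This is the configuration of both real-data studies in Fang and Liang (2024). With $d$ neurons in the first layer, the network is

$$
\begin{aligned}
&Z=WX+\varepsilon,\quad U=\tanh(Z+b),\quad A\sim\mathrm{Bernoulli}(\mathrm{expit}(\gamma_0+\gamma\cdot U)),\\
&Y_2=W_2U+b_2+\varepsilon_2,\quad Y_3=W_3\tanh(Y_2)+c_3A+b_3+\varepsilon_3,\\
&Y\sim\mathrm{Bernoulli}(\mathrm{expit}(b_4+c_4\cdot\tanh Y_3)).
\end{aligned}\tag{1}
$$

The noises are Gaussian and independent of each other and of $X$. We write $\varepsilon\sim\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ and $\sigma_j>0$. The rows of $W$ are $w_1,\dots,w_d$. The potential outcome $Y(a)$ results from setting the treatment unit to $a$. Throughout, $X$ has a density.

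Only one property of the upper layers will matter. Let

$$\mathcal A_d=\{F\circ\tanh:\ F\text{ is real-analytic on a neighborhood of }[-1,1]^d\}.$$

This algebra of functions on $\mathbb R^d$ is closed under differentiation, under sign changes of the variables, and under reciprocals of functions bounded away from zero. By the addition formula for tanh it is closed under translation, so the bias $b$ can be absorbed.

An **analytic model** with $d$ neurons consists of $W$, $\Sigma$, and functions $\pi,\mu_0,\mu_1\in\mathcal A_d$ with values in a compact subset of $(0,1)$. Given $(X,Z)$, the treatment is independent of the potential outcomes, and

$$\mathbb P(A=1\mid X,Z)=\pi(Z),\qquad \mathbb P(Y(a)=1\mid X,Z)=\mu_a(Z).$$

Gaussian convolutions of bounded functions are entire. Hence (1) is an analytic model, whatever the number and widths of the upper layers.

The **head** of the model is the vector $G=(G_{ay})$, where $G_{ay}(z)=\mathbb P(A=a,Y=y\mid Z=z)$. For bounded $H$, put

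$$TH(x)=T_{W,\Sigma}H(x)=\mathbb E\,H(Wx+\varepsilon).$$

The data determine $TG$, while $\tau(x)=T(\mu_1-\mu_0)(x)$. Covariate adjustment, and AIPW in particular, targets instead

$$\tau_{\rm adj}=\tau+\mathbb E\left[\frac{\mathrm{Cov}(\pi(Z),\mu_1(Z)\mid X)}{T\pi(X)}+\frac{\mathrm{Cov}(\pi(Z),\mu_0(Z)\mid X)}{1-T\pi(X)}\right].$$

For example, if $d=1$ and both $\pi$ and $\mu_0=\mu_1$ are strictly increasing, then $\tau=0<\tau_{\rm adj}$.

## 3 Identification and Estimation

### 3.1 The Criterion

**Assumption 2** (Non-resonance). (i) $W^\top v\ne0$ for every nonzero $v\in\mathbb Z^d$. (ii) The head $G$ depends on each of its $d$ variables.

Part (i) holds for almost all weights on any sparsity pattern in which each neuron has an input, even if $p=1$. Part (ii) says that unused neurons have been pruned. All proofs are in the appendix.

**Theorem 1.** *Consider an analytic model with $d$ neurons.*

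*(a) (Sufficiency) If Assumption 2 holds, every analytic model with at most $d$ neurons and the same law of $(X,A,Y)$ has the same CATE and ATE.*

*(b) (Necessity) If Assumption 2 fails, some analytic model with $d$ neurons has the same law of $(X,A,Y)$ and a different ATE.*

In (a), the competing model may have any weights, variances and head. That part follows from the next lemma.

**Lemma 1.** *Let $G$ and $G'$ be vectors of functions in $\mathcal A_d$ and $\mathcal A_{d'}$, with $d'\le d$. Suppose that $(W,G)$ satisfies Assumption 2, and that $T_{W,\Sigma}G=T_{W',\Sigma'}G'$ on a set of positive Lebesgue measure. Then $d'=d$, the pair $(W',G')$ satisfies Assumption 2, and*

$$W'=DW,\qquad\Sigma'=D\Sigma D^\top,\qquad G'(Dz)=G(z)$$

*for a matrix $D$ with exactly one nonzero entry in each row and column.*

In particular, $d$ is the smallest width that reproduces the law of the data.

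The mechanism is as follows. When all neurons saturate, $G$ is a convergent series $\sum_\alpha g_\alpha e^{-2\alpha\cdot z}$. Noise turns it into the divergent expansion

$$TG(x)\sim\sum_{\alpha\in\mathbb N_0^d}g_\alpha\,e^{2\alpha^\top\Sigma\alpha}\,e^{-2\alpha^\top Wx}.\tag{2}$$

Non-resonance makes the exponents distinct, so each coefficient is determined. The speed of divergence then determines the noise.

### 3.2 Minimax Rates

Fix a bipartite graph between neurons and covariates in which every neuron has an edge, and let $W$ vanish off the edges. For a set $J$ of neurons, let $\Gamma(J)$ be the set of adjacent covariates. Define

$$\Delta=\max_{J\ne\emptyset}\frac{|J|}{|\Gamma(J)|},\qquad\bar\Delta=\max\{\Delta,2\}.$$

Fix $\rho>0$ and let $\Omega=\{u\in\mathbb C:\mathrm{dist}(u,[-1,1])<\rho\}$. Let $\mathcal G$ be the set of heads with $G_{ay}=F_{ay}\circ\tanh\ge1/8$, where each $F_{ay}$ is holomorphic and bounded by $1$ on $\Omega^d$. For known $W$ and $\Sigma$ and $n$ independent observations, put

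$$R_n=\inf_{\hat\tau}\sup_{G\in\mathcal G}\mathbb E|\hat\tau-\tau|.$$

**Theorem 2.** *As $n\to\infty$, the following hold.*

*(a) (Lower bound) If $\Delta>1$, then for every $W$ on the graph and every law of $X$,*

$$R_n\ge\exp\{-C(\log n)^{1/\Delta}\log\log n\}.$$

*(b) (Upper bound) If the density of $X$ is at least $ce^{-C\|x\|}$ for some $c,C>0$, then for almost every $W$ on the graph,*

$$R_n\le\exp\{-(\log n)^{1/\bar\Delta-o(1)}\}.$$

*(c) (General covariates) If the density of $X$ is only bounded below on some ball, then (b) holds with $1/\bar\Delta$ replaced by $1/(2\bar\Delta-2)$.*

Thus $R_n=\exp\{-(\log n)^{1/\Delta+o(1)}\}$ in the setting of (b) for every $\Delta\ge2$, and in the setting of (c) for $\Delta=2$. This rate is slower than every power of $n$ and faster than every power of $\log n$.

The upper bounds use only one property of $W$: for every $s>\bar\Delta$ there is $c>0$ with

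$$\|W^\top v\|\ge c\|v\|^{1-s}\quad\text{for all nonzero }v\in\mathbb Z^d.\tag{3}$$

### 3.3 Sparse Networks with High-Dimensional Covariates

The slow rate disappears when the upper layers have fixed size.

**Assumption 3** (Sparse network).

(i) With $u=\tanh(z+b)$, we have $\pi(z)=\mathrm{expit}(\gamma_0+\gamma\cdot u)$ and $\mu_a(z)=\phi_a(u,\eta)\in(0,1)$. The functions $\phi_a$ are jointly real-analytic near the product of $[-1,1]^d$ and the range of $\eta$.

(ii) The parameter $\theta=(W,\Sigma,b,\gamma_0,\gamma,\eta)$ ranges over the set $\Theta$ in which $W$ has at most $p_0$ nonzero columns, the variances lie in a fixed compact subinterval of $(0,\infty)$, and all other coordinates lie in a fixed interval $[-M,M]$.

(iii) $X\in[-1,1]^p$, and any set of at most $2p_0$ coordinates has a joint density between two fixed positive constants on the corresponding cube.

(iv) The dimension $p$ may grow with $n$. The numbers $d$ and $p_0$, the functions $\phi_a$, and the true $\theta^*\in\Theta$ (apart from the zero columns of $W$) are fixed.

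Part (i) covers (1) with any fixed upper architecture, whose parameters form $\eta$.

Let $V_i\in\{0,1\}^4$ indicate the value of $(A_i,Y_i)$. Let $f_\theta=T_{W,\Sigma}G_\theta$, and let $\tau_\theta(\cdot)$ be the CATE under $\theta$. Choose $\hat\theta$ to minimize $\sum_i\|V_i-f_\theta(X_i)\|^2$ over a grid of mesh $1/n$ in $\Theta$, and set $\hat\tau=n^{-1}\sum_i\tau_{\hat\theta}(X_i)$.

**Theorem 3.** *Suppose that Assumption 3 holds and that $\theta^*$ satisfies Assumption 2. Then*

$$\|\tau_{\hat\theta}-\tau_{\theta^*}\|_{L^2(P_X)}+|\hat\tau-\tau|=O_P\big(\sqrt{\log(np)/n}\big).$$

The parameter $\eta$ need not be identifiable, and any of the treatment weights $\gamma_j$ may vanish. The estimator averages the fitted network over its fitted noise, whereas the usual forward prediction drops the noise.

## 4 Illustrative Examples

### 4.1 One Covariate and Two Neurons

Let $p=1$, $d=2$ and $\Sigma=I$. For $W=(1,2)^\top$, the nonzero function

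$$H(z)=\mathrm{sech}^4(z_1+4)\,\mathrm{sech}^2(z_2-2)-e^{-10}(1+\tanh z_1)^4(1-\tanh z_2)^2$$

satisfies $TH\equiv0$, by Appendix A.2 with $v=(2,-1)$. The ATE is not identified for any head.

For $W=(1,\sqrt2)^\top$, the ATE is identified for every head that uses both neurons. Since $|v_1^2-2v_2^2|\ge1$, condition (3) holds with $s=2$. Hence $R_n=\exp\{-(\log n)^{1/2+o(1)}\}$, even if $X$ is uniform on a short interval.

### 4.2 Smoothness Is Not Enough

Take any analytic model with $\tau\ne\tau_{\rm adj}$, and let $0<\delta<1$. The model with noise covariance $\delta\Sigma$ and head $z\mapsto\mathbb EG(z+\sqrt{1-\delta}\,\varepsilon)$ has the same observed law. Its ATE tends to $\tau_{\rm adj}$ as $\delta\to0$.

The new head is infinitely differentiable in $u=\tanh z$ on the closed cube. Indeed, $\tanh(z+t)=(u+\tanh t)/(1+u\tanh t)$ has $k$th derivative in $u$ at most $2\,k!\,e^{2k|t|}$ in absolute value, and this is integrable against a Gaussian. So analyticity in Theorem 1 cannot be weakened to $C^\infty$.

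## 5 Some Variants

**A Deeper Treatment Unit.** Let $U_0=X$ and $U_l=\tanh(W_lU_{l-1}+b_l+\varepsilon_l)$ for $l=1,\dots,k$, with independent Gaussian noise of positive variance at each neuron. Attach an analytic head to $U_k$. All $k$ noise vectors are now confounders.

**Proposition 1.** *Suppose that each $W_l$ has rationally independent rows, that $W_2,\dots,W_k$ have no zero column, and that the head depends on every coordinate of $U_k$. Any model of this form with the same widths and the same observed law has the same CATE. Its first $k-1$ layers, including their variances, agree with the given ones up to permutations and sign changes of neurons.*

**Continuous Outcomes and Multilevel Treatments.** Lemma 1 applies to any vector of functions in $\mathcal A_d$. Suppose that $\mathbb P(A=a\mid Z)>0$ and $\mathbb E[Y(a)\mid Z]$ belong to $\mathcal A_d$ for each of finitely many levels $a$. Applying the lemma to $\mathbb P(A=a\mid Z)$ and $\mathbb E[Y1\{A=a\}\mid Z]$ extends Theorem 1(a) to this setting.

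**Noiseless Neurons.** The proof of Lemma 1 allows zero variances in either model. Under Assumption 2, the observed law therefore determines which first-layer neurons are noisy.

## 6 Conclusion

Read as a generative model, the Causal-StoNet is confounded by its own noise. Identification of its treatment effect is decided by an arithmetic property of the first layer, and the cost of estimation by the expansion of that layer's graph.

The results have limits. The competing head in Theorem 1(b) is analytic but need not be a finite network. The upper bounds in Theorem 2 take the first layer as known. They do not match the lower bound for $1<\Delta<2$, or for general covariates when $\Delta>2$. The constant in Theorem 3 depends on $\theta^*$, and we make no claim about efficient computation.

## A Appendix

The positive constants $c$ and $C$ may change from line to line.

### A.1 The Expansion at Saturation

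For $G=F\circ\tanh\in\mathcal A_d$, put $g(q)=F((1-q)/(1+q))$, with the fraction taken coordinatewise. Then $G(z)=g(e^{-2z})$, and $g$ is holomorphic near $[0,\infty]^d$ in the product of Riemann spheres. Let $g_\alpha$ be its Taylor coefficients at $0$. They determine $G$ and satisfy $|g_\alpha|\le C^{|\alpha|+1}$.

The function $G$ extends boundedly and holomorphically to a tube around $\mathbb R^d$, so $TG$ is real-analytic. An identity between such functions on a set of positive measure therefore holds on all of $\mathbb R^p$.

**Lemma A1.** *For all integers $L\ge1$ and all $\zeta\in\mathbb R^d$,*

$$\Big|\mathbb EG(\zeta+\varepsilon)-\sum_{|\alpha|<L}g_\alpha e^{2\alpha^\top\Sigma\alpha}e^{-2\alpha\cdot\zeta}\Big|\le\exp\big(CL^2-2L\min_j\zeta_j\big).$$

*The constant is uniform over functions $F$ with a common bound on a fixed complex neighborhood of the cube.*

*Proof.* Let $B$ bound $|g|$ on $[0,\infty]^d$ and on a polydisc of radius $r$ about $0$. Put $q=e^{-2z}$ and $Q=\max_jq_j$. The homogeneous part of $g$ of degree $k$ is at most $B(Q/r)^k$ in absolute value. If $Q\le r/2$, we sum the tail of the series. Otherwise we bound $G$ and the first $L$ parts separately. In both cases,

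$$\Big|G(z)-\sum_{|\alpha|<L}g_\alpha q^\alpha\Big|\le3B(2Q/r)^L.$$

Now put $z=\zeta+\varepsilon$, and use $Q^L\le\sum_jq_j^L$ and $\mathbb Ee^{-2\alpha\cdot\varepsilon}=e^{2\alpha^\top\Sigma\alpha}$. ∎

Suppose that $w_j\cdot\xi>0$ for all $j$. By Lemma A1, (2) is an asymptotic expansion along $x=t\xi$ as $t\to\infty$, with finitely many decay rates below any level. Such expansions are unique, even with coefficients polynomial in $t$, since the slowest nonzero term dominates the rest. When $w_j\cdot\xi<0$, we can change the sign of neuron $j$ and adjust the head accordingly.

Let $\mathcal A_d[x]$ be the polynomials in $x$ with coefficients in $\mathcal A_d$. Extend $T$ by $T(x^\ell H)=x^\ell\,TH$.

**Lemma A2.** *Under Assumption 2(i), $T$ is injective on $\mathcal A_d[x]$.*

*Proof.* Suppose that $\sum_\ell x^\ell\,TH_\ell=0$, and put $P_\alpha(x)=\sum_\ell h_{\ell,\alpha}x^\ell$. After sign changes, the open cone $\{\xi:w_j\cdot\xi>0\text{ for all }j\}$ is nonempty. For almost every $\xi$ in it, the numbers $\alpha^\top W\xi$ are distinct. Uniqueness of the expansion gives $P_\alpha(t\xi)=0$ for all $\alpha$ and $t$. So every $P_\alpha$ vanishes, and hence every $H_\ell$. ∎

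**Lemma A3.** *Let $G$ be a vector of functions in $\mathcal A_d$, and let $\mathbf 1_j$ be the $j$th unit vector. If $G$ depends on $z_j$, then for some $\alpha$,*

$$\limsup_{k\to\infty}\|g_{\alpha+k\mathbf 1_j}\|^{1/k}>0.$$

*If $G$ depends on all its variables, then $\partial_1G,\dots,\partial_dG$ are linearly independent.*

*Proof.* Suppose that all these limits are zero. For $\alpha$ with $\alpha_j=0$, the series $\sum_kg_{\alpha+k\mathbf 1_j}q_j^k$ is entire. Near $0$ it equals the restriction of $\partial^\alpha g/\alpha!$ to the $j$th axis. That restriction is holomorphic on a connected neighborhood of $[0,\infty]$ in the sphere, so the entire function is bounded near $\infty$. By Liouville's theorem it is constant. Thus $G$ does not depend on $z_j$.

For the second claim, the coefficients of $\sum_jc_j\partial_jG$ are $-2(c\cdot\alpha)g_\alpha$. If they all vanish, the first claim gives an $\alpha$ with $c\cdot(\alpha+k\mathbf 1_j)=0$ for infinitely many $k$. Hence $c_j=0$. ∎

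### A.2 Proof of Theorem 1

**Proof of Lemma 1.** Integrate out any neurons of the second model whose rows are zero. This keeps $G'$ analytic and lowers $d'$, so the conclusion $d'=d$ will show that there were none.

Choose $\xi$ orthogonal to no nonzero element of the countable group generated by the rows of $W$ and $W'$. Change signs so that all rows have positive inner product with $\xi$. Uniqueness of the expansion gives, for every $\lambda\in\mathbb R^p$,

$$\sum_{\alpha:\,W^\top\alpha=\lambda}g_\alpha e^{2\alpha^\top\Sigma\alpha}=\sum_{\beta:\,W'^\top\beta=\lambda}g'_\beta e^{2\beta^\top\Sigma'\beta}.\tag{A1}$$

The left side has at most one term. Let $\Lambda$ be the set of $\lambda$ at which it is nonzero.

*Weights.* By Lemma A3, for each $j$ the set $\Lambda$ contains infinitely many points of a progression $\lambda_j+kw_j$, $k\in\mathbb N_0$. So its rational span is the $d$-dimensional rational span of the rows of $W$. By (A1), this lies in the rational span of the rows of $W'$. Hence $d'=d$, and the rows of $W'$ are a rational basis of the same space. Moreover, $G'$ depends on every variable, since otherwise $\Lambda$ would lie in the span of $d-1$ rows.

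Write $W'=DW$, with $D$ rational and invertible. Points of $\Lambda$ have nonnegative coordinates in the basis $(w_i')$. Letting $k\to\infty$ along the progressions shows that each $w_j$ does too, so $D^{-1}$ has nonnegative entries. By symmetry, so does $D$. Thus $D$ maps the nonnegative orthant onto itself and permutes its extreme rays. After reordering the neurons, $D$ is diagonal and positive.

*Variances.* Put $\tilde\Sigma=D^{-1}\Sigma'D^{-1}$, and let coefficients with non-integer indices be zero. Equation (A1) becomes

$$g_\alpha=g'_{D^{-1}\alpha}\exp\{-2\alpha^\top(\Sigma-\tilde\Sigma)\alpha\}.$$

If $\Sigma_{jj}>\tilde\Sigma_{jj}$, then $\|g_{\alpha+k\mathbf 1_j}\|\le C_\alpha^{k+1}e^{-ck^2}$ for every $\alpha$. This contradicts Lemma A3. Exchanging the models excludes the opposite inequality. So $\Sigma=\tilde\Sigma$ and $g_\alpha=g'_{D^{-1}\alpha}$. It follows that $G(z)=G'(Dz)$ when all $z_j$ are large, and then everywhere by analyticity. ∎

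**Proof of Theorem 1(a).** By Lemma 1, $(X,Z')$ has the law of $(X,DZ)$, and $G'(DZ)=G(Z)$. Since $\mu_a=G_{a1}/(G_{a0}+G_{a1})$, the CATE functions agree. ∎

**Proof of Theorem 1(b).** If $G$ does not depend on $z_j$, replace $w_j$ by $0$. This changes neither the observed law nor the ATE. We may therefore assume that $W^\top v=0$ for some nonzero $v\in\mathbb Z^d$.

Then $v\cdot Z=v\cdot\varepsilon$. Put $\kappa=2\Sigma v$. Shifting the Gaussian density gives, for bounded $\psi$,

$$\mathbb E[\psi(Z+\kappa)\mid X]=e^{-2v^\top\Sigma v}\,\mathbb E[e^{2v\cdot Z}\psi(Z)\mid X].\tag{A2}$$

Take $\psi(z)=\prod_j\mathrm{sech}^{2|v_j|}(z_j)$ and

$$H(z)=\psi(z+\kappa)-e^{-2v^\top\Sigma v}e^{2v\cdot z}\psi(z).$$

Since $e^{\pm2t}\mathrm{sech}^2t=(1\pm\tanh t)^2$, we have $H\in\mathcal A_d$. By (A2), $TH=0$. Also $H\not\equiv0$, because $H(tv)$ has a nonzero limit as $t\to\infty$.

For small $|\delta|$, replace $G_{10}$ by $G_{10}+\delta H$ and $G_{01}$ by $G_{01}-\delta H$. This defines an analytic model with the same observed law. Its ATE is

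$$\mathbb E\left[\frac{G_{11}}{\pi+\delta H}(Z)+\frac{G_{00}}{1-\pi-\delta H}(Z)\right]-1.\tag{A3}$$

This is strictly convex in $\delta$, so it is not constant. ∎

### A.3 Proof of Theorem 2(a)

Put $m=\log n$, and let $n$ be large.

**Lemma A4.** *Let $M_l(\zeta)=\mathbb E\tanh^l(\zeta+\varepsilon)$ for a scalar $\varepsilon\sim\mathcal N(0,\sigma^2)$. There is a partition of $\mathbb R$ into $O(\log m)$ intervals such that, on each of them, every $M_l$ with $0\le l\le m$ is within $e^{-m}$ of a polynomial of degree $O(m)$.*

*Proof.* A holomorphic function bounded by $e^{Cm}$ on a disc is within $e^{-2m}$ of a Taylor polynomial of degree $O(m)$ on the concentric disc of half the radius. Put $B=2\sigma\sqrt m\ge1$.

The function $M_l$ is entire, with $|M_l(\zeta)|\le\exp\{(\mathrm{Im}\,\zeta)^2/(2\sigma^2)\}$. This is at most $e^{Cm}$ for $|\zeta|\le8B$, which handles $[-4B,4B]$.

Next consider $[t,2t]$ for $t=4B,8B,\dots$. Restricting the expectation to $|\varepsilon|\le B$ changes $M_l$ by at most $2e^{-2m}$ on $\mathbb R$. The restricted expectation is holomorphic and bounded by $2^m$ on $|\zeta-3t/2|\le t$. Indeed, there $\mathrm{Re}(\zeta+\varepsilon)\ge1$, so $|\tanh(\zeta+\varepsilon)|\le\coth1<2$.

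Finally, for $\zeta\ge2m$ we have $|M_l(\zeta)-1|\le2le^{2\sigma^2-2\zeta}\le e^{-m}$. Negative $\zeta$ is symmetric. ∎

Choose $J$ attaining $\Delta$, and put $k=|J|$ and $r=|\Gamma(J)|<k$. For exponents $l_j\le m$,

$$T\Big(\prod_{j\in J}\tanh^{l_j}z_j\Big)(x)=\prod_{j\in J}M_{l_j}(w_j\cdot x),$$

where the $j$th factor uses $\sigma_j$. Lemma A4 partitions $\mathbb R^p$ into $O(\log^km)$ cells. On each cell, every such product is within $C/n$ of a polynomial of degree $O(m)$ in $r$ variables. These piecewise polynomials lie in one linear space of dimension $O(m^r\log^km)$.

Take $K=\lceil Cm^{r/k}\log m\rceil$ with $C$ large. Then $K\le m$, and $(K+1)^k$ exceeds that dimension. The approximants of the monomials with all $l_j\le K$ are therefore linearly dependent. This gives a polynomial $F$ of degree at most $K$ in each of the $k$ variables, whose coefficients have absolute sum $1$, such that $H=F\circ\tanh$ satisfies

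$$\sup_x|TH(x)|\le C/n.$$

Orthonormal Legendre polynomials of these degrees on $[-\frac12,\frac12]^k$ have absolute coefficient sums at most $C^K$. Hence the $L^2$ norm of $F$ on that cube is at least $C^{-K}$. The vector $(\tanh Z_j)_{j\in J}$ has a density bounded below there, so $\mathbb EH(Z)^2\ge e^{-CK}$.

Let $\delta=\frac18(1+\rho)^{-kK}$. Compare the head with all entries $\frac14$ to its perturbation with $G_{10}=\frac14+\delta H$ and $G_{01}=\frac14-\delta H$. Both belong to $\mathcal G$. The first has ATE $0$. By (A3), the second has ATE

$$\mathbb E\frac1{1-4\delta^2H(Z)^2}-1\ge4\delta^2\,\mathbb EH(Z)^2\ge e^{-CK}.$$

The chi-squared divergence between the laws of one observation is $8\delta^2\mathbb E[TH(X)^2]\le C/n^2$. So the total variation distance between the laws of the samples tends to zero. Le Cam's two-point bound gives $R_n\ge e^{-CK}/4$, which is the claim. ∎

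### A.4 Proof of Theorem 2(b) and (c)

We first adapt the convergence half of the Khintchine–Groshev theorem to sparse matrices.

**Lemma A5.** *Almost every $W$ on the graph satisfies (3) for all $s>\bar\Delta$.*

*Proof.* It suffices to fix $s$ and draw the edge weights independently and uniformly from a bounded interval. For a nonzero $v$ with support $J$, define $k_j\ge1$ by $2^{k_j-1}\le|v_j|<2^{k_j}$ for $j\in J$. Put $k=\max_jk_j$ and $J_t=\{j\in J:k_j\ge t\}$. There are $2^{\sum_t|J_t|}$ vectors with a given pattern $(J,(k_j))$.

The coordinates $(W^\top v)_i$, $i\in\Gamma(J)$, are independent. The $i$th has density at most $C2^{-\max k_j}$, where the maximum is over its neighbors $j\in J$. Their joint density is thus at most $C2^{-\sum_t|\Gamma(J_t)|}$.

The probability that some $v$ with this pattern has $\|W^\top v\|_\infty\le2^{k(1-s)}$ is therefore at most $C2^E$, where

$$E=\sum_{t=1}^k\big(|J_t|-|\Gamma(J_t)|\big)+k(1-s)|\Gamma(J)|\le k(\bar\Delta-s)|\Gamma(J)|\le k(\bar\Delta-s).$$

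There are at most $(k+1)^d$ patterns for each $k$. By the Borel–Cantelli lemma, almost surely only finitely many $v$ satisfy that inequality. Also, $W^\top v\ne0$ almost surely for each $v$. ∎

The main step is a quantitative form of Lemma A2.

**Lemma A6.** *Suppose that (3) holds with $s\ge2$. There are $C_1,c_1>0$ such that the following holds for all large integers $L$, with $N=L^s\log L$. Let $H=F\circ\tanh$, with $F$ holomorphic and bounded by $2$ on $\Omega^d$. If $|TH(x)|\le e^{-C_1N}$ for $\|x\|\le C_1N/L$, then $\|H\|_\infty\le e^{-c_1L}$.*

*Proof.* After sign changes, choose $\xi$ with $w_j\cdot\xi\ge1$ for all $j$. For $|\alpha|<L$, put $\lambda_\alpha=2W^\top\alpha$ and $y_\alpha=\exp(-\lambda_\alpha/L)\in\mathbb R^p$, taken coordinatewise. There are at most $L^d$ of these nodes, and they lie in a fixed compact subset of $(0,\infty)^p$. By (3), their mutual distances lie between $\delta=cL^{-s}$ and a constant $B\ge1$.

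*Separating the nodes.* Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and define

$$P_\alpha(y)=\frac{\mathrm{Ch}_k\big(1+(\delta^2-\|y-y_\alpha\|^2)/B^2\big)}{\mathrm{Ch}_k(1+\delta^2/B^2)}.$$

The denominator is at least $\frac12(1+\delta/B)^k$. At every other node, the numerator is at most $1$ in absolute value. With $k=\lceil CN\rceil$, we get

$$P_\alpha(y_\alpha)=1,\qquad\sum_{\beta\ne\alpha}|P_\alpha(y_\beta)|\le\tfrac12.\tag{A4}$$

The degree of $P_\alpha$ is $2k$. By the Chebyshev recursion, its coefficients have absolute sum at most $e^{CN}$.

*Extracting the coefficients.* For $t>0$, put $a_\alpha=h_\alpha e^{2\alpha^\top\Sigma\alpha}e^{-t\lambda_\alpha\cdot\xi}$. Suppose that $|TH|\le e^{-2Lt}$ at all points $x=t\xi+\ell/L$ with $\ell\in\mathbb N_0^p$ and $|\ell|\le2k$. At these points $\min_jw_j\cdot x\ge t-CN/L$. Since $L^2\le N$, Lemma A1 gives

$$\Big|\sum_{|\beta|<L}a_\beta y_\beta^\ell\Big|\le e^{CN-2Lt}.$$

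Combine these inequalities using the coefficients of $P_\alpha$, where $\alpha$ maximizes $|a_\alpha|$. By (A4), $\max_\alpha|a_\alpha|\le e^{C_2N-2Lt}$, with $C_2$ independent of $t$ and $L$.

Now take $t=(C_2+1)N/L$. For large $C_1$, the hypothesis of the lemma implies the supposition just made. Choose $c_2<1$ so that $\lambda_\alpha\cdot\xi\le L$ whenever $|\alpha|\le c_2L$. For these $\alpha$,

$$|h_\alpha|\le e^{Lt}|a_\alpha|\le e^{-N}.$$

*Returning to the cube.* Cauchy's estimates for the remaining terms of the series give $|h(q)|\le Ce^{-cL}$ on a fixed small polydisc. So $|F|\le Ce^{-cL}$ on a fixed complex neighborhood of $(1,\dots,1)$. Since $|F|\le2$ on $\Omega^d$, the two-constants theorem, applied in each variable in turn, gives $|F|\le e^{-c_1L}$ on $[-1,1]^d$. ∎

**The estimator.** Truncating Chebyshev expansions at degree $O(\log n)$ and rounding the coefficients shows that $\mathcal G$ has a uniform $1/n$-net of logarithmic size $O(\log^{d+1}n)$. We take the net inside $\mathcal G$. Let $\hat G$ minimize $\sum_i\|V_i-T\hat G(X_i)\|^2$ over the net, and put $\hat\tau=n^{-1}\sum_iT(\hat\mu_1-\hat\mu_0)(X_i)$. Since all cell probabilities are at least $1/8$,

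$$\mathbb E|\hat\tau-\tau|\le C\,\mathbb E\|\hat G-G\|_\infty+n^{-1/2}.$$

By Hoeffding's inequality and a union bound, $\|T(\hat G-G)\|_{L^2(P_X)}^2\le n^{-1/3}$ with probability at least $1-1/n$, uniformly in $G$. We work on this event, and let $H$ be a component of $\hat G-G$. It suffices to show that Lemma A6 applies with a suitable $L$, since then $R_n\le Ce^{-c_1L}+Cn^{-1/2}$. Fix $s>\bar\Delta$.

**Part (b).** The function $TH$ is uniformly bounded and Lipschitz. Integrating its square over a ball of radius $c|TH(x)|$ about $x$ gives

$$|TH(x)|^{p+2}\le Ce^{C\|x\|}n^{-1/3}.$$

Thus Lemma A6 applies with the largest $L$ for which $N\le c\log n$. This gives $L=(\log n)^{1/s-o(1)}$. Let $s\downarrow\bar\Delta$. ∎

**Part (c).** The same argument gives $|TH|\le n^{-c}$ on a fixed ball, with center $x_0$ and radius $r_0$. For a unit vector $\omega$, the function $\varphi(t)=TH(x_0+tr_0\omega)$ is entire and satisfies $|\varphi(t)|\le e^{C|t|^2}$.

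Interpolate $\varphi$ at $k$ equally spaced points of $[-1,1]$. For $R\ge1$, Lagrange's formula and Hermite's remainder formula on the circle of radius $5R$ give

$$\sup_{|t|\le R}|\varphi(t)|\le(CR)^kn^{-c}+2^{1-k}e^{CR^2}.$$

Fix $\epsilon\in(0,1)$. Take $k=\lceil(\log n)^{1-\epsilon}\rceil$ and $R=c'\sqrt k$, with $c'$ small. The right side is then at most $e^{-k/2}$.

Since $N\le(N/L)^2$, Lemma A6 applies with the largest $L$ for which $N/L\le c\sqrt k$. This gives $L=(\log n)^{(1-\epsilon)/(2s-2)-o(1)}$. Let $\epsilon\downarrow0$ and $s\downarrow\bar\Delta$. ∎

### A.5 Proof of Theorem 3

We use the curve selection lemma (Łojasiewicz, 1965): if a point lies in the closure of a semianalytic set, there is a real-analytic arc that passes through the point at $t=0$ and lies in the set for small $t>0$.

**Lemma A7.** *Fix $p$, let $\theta$ range over a compact box with positive variances, and let $\|\cdot\|$ be the norm of $L^2([-1,1]^p)$. If Assumption 3(i) holds and $\theta^*$ satisfies Assumption 2, then throughout the box*

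$$\|\tau_\theta-\tau_{\theta^*}\|\le C\|f_\theta-f_{\theta^*}\|.$$

*Proof.* Both squared norms are real-analytic in $\theta$. If the claim fails, the semianalytic set

$$\{(\theta,\epsilon):\ \|f_\theta-f_{\theta^*}\|^2<\epsilon\|\tau_\theta-\tau_{\theta^*}\|^2\}$$

has a point $(\theta_0,0)$ in its closure. Then $f_{\theta_0}=f_{\theta^*}$. By Lemma 1, $\theta_0$ satisfies Assumption 2 and $\tau_{\theta_0}=\tau_{\theta^*}$.

Curve selection gives an analytic arc $\theta_t$ along which $\tau_{\theta_t}-\tau_{\theta_0}$ vanishes to finite order, while $f_{\theta_t}-f_{\theta_0}$ vanishes to strictly higher order. We obtain a contradiction by proving, for each $k\ge1$,

$$f_{\theta_t}-f_{\theta_0}=O(t^k)\quad\Longrightarrow\quad\tau_{\theta_t}-\tau_{\theta_0}=O(t^k).\tag{A5}$$

Write $\nu_j=\sigma_j^2$. Let $\delta w_j$, $\delta\nu_j$, and so on, be the increments along the arc, and let $T_t$ be the operator at $\theta_t$. Let $\equiv$ denote equality of formal power series modulo $t^k$. Define the formal operator

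$$\mathcal E_t=\exp\Big\{\sum_j(\delta w_j\cdot x)\,\partial_j+\tfrac12\sum_j\delta\nu_j\,\partial_j^2\Big\},\qquad\partial_j=\partial/\partial z_j.$$

By the heat equation, the Taylor series of $T_tG_t$ in $t$ is $T_0(\mathcal E_tG_t)$, and likewise for $\mu_{a,t}$. The coefficients of $\mathcal E_tG_t$ lie in $\mathcal A_d[x]$. So Lemma A2 turns the premise of (A5) into

$$\mathcal E_tG_t\equiv G_0,\qquad\text{equivalently}\qquad G_t\equiv\mathcal E_t^{-1}G_0.\tag{A6}$$

*The weights do not move.* Suppose that $\delta W$ has order $i<k$, with leading coefficient $\dot W$. The part of the $t^i$ coefficient of $\mathcal E_t^{-1}G_0$ that involves $x$ is $-\sum_j(\dot w_j\cdot x)\partial_jG_0$. It must vanish, since $G_t$ does not involve $x$. Lemma A3 gives $\dot W=0$, a contradiction. Thus $\delta W\equiv0$.

*The confounding noise does not move.* Let $S=\{j\ge1:\gamma_j\ne0\text{ at }\theta_0\}$. Since $\pi_0$ depends only on the variables in $S$, (A6) gives

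$$\pi_t\equiv\exp\Big\{-\tfrac12\sum_{j\in S}\delta\nu_j\,\partial_j^2\Big\}\pi_0.$$

Suppose that the vector $(\delta\nu_S,\delta b_S,\delta\gamma_0,\delta\gamma)$ has order $i<k$, and mark its leading coefficients by dots. Compare the coefficients of $t^i$ and divide by $\pi_0(1-\pi_0)$. With $u=\tanh(z+b)$, this yields

$$\dot\gamma_0+\dot\gamma\cdot u+\sum_{j\in S}\gamma_j(1-u_j^2)(\dot b_j-\dot\nu_ju_j)+\frac{1-2\pi_0}2\sum_{j\in S}\dot\nu_j\gamma_j^2(1-u_j^2)^2=0.$$

If $S$ is nonempty, $1-2\pi_0$ is not a rational function of $u$. So the last sum vanishes identically, and its $u_j^4$ coefficients give $\dot\nu_S=0$. The $u_j^2$ coefficients then give $\dot b_S=0$, and finally $\dot\gamma_0=0$ and $\dot\gamma=0$. This contradiction proves that $\delta\nu_S\equiv0$ and $\pi_t\equiv\pi_0$.

*Conclusion.* Modulo $t^k$, the operator $\mathcal E_t$ now differentiates only in variables outside $S$. It therefore commutes with multiplication by $\pi_0$. The components $\pi\mu_1$ and $(1-\pi)\mu_0$ of (A6) give $\mathcal E_t\mu_{a,t}\equiv\mu_{a,0}$ for $a=0,1$. Applying $T_0$ proves (A5). ∎

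**Proof of Theorem 3.** Any $\theta\in\Theta$ and $\theta^*$ together use at most $2p_0$ covariates. After relabeling these, they lie in one fixed box. By Assumption 3(iii), Lemma A7 therefore holds in $L^2(P_X)$ with a constant independent of $p$.

The grid has logarithmic size $O(\log(np))$, and it contains a point with $\|f_\theta-f_{\theta^*}\|_\infty\le C/n$. The loss difference $\|V-f_\theta(X)\|^2-\|V-f_{\theta^*}(X)\|^2$ is bounded. Its mean is $\|f_\theta-f_{\theta^*}\|_{L^2(P_X)}^2$, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give

$$\|f_{\hat\theta}-f_{\theta^*}\|_{L^2(P_X)}^2=O_P(\log(np)/n).$$

Lemma A7 transfers this bound to the CATE. By Hoeffding's inequality, $n^{-1}\sum_i\tau_\theta(X_i)-\mathbb E\tau_\theta(X)$ is $O_P(\sqrt{\log(np)/n})$ uniformly over the grid. This gives the bound for $\hat\tau$. ∎

### A.6 Proof of Proposition 1

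Let $F_l(u)$ be the vector of probabilities of $(A,Y)$ given $U_l=u$, and put $G_l(z)=F_l(\tanh(z+b_l))$. For $l<k$, the function $F_l=T_{W_{l+1},\Sigma_{l+1}}G_{l+1}$ is entire, and

$$\frac{\partial F_l}{\partial u_i}=T_{W_{l+1},\Sigma_{l+1}}\Big(\sum_j(W_{l+1})_{ji}\,\partial_jG_{l+1}\Big).$$

By Lemmas A2 and A3 and downward induction, every $G_l$ with $l\ge1$ depends on all its variables.

If $k=1$, Theorem 1(a) applies. Otherwise, Lemma 1 gives $G_1(z)=G_1'(Dz)$, with $D$ diagonal after reordering. Fix all variables except $z_j$ at real values for which this function is not constant. The two sides are then nonconstant entire functions of $\tanh(z_j+b_{1j})$ and of $\tanh(D_{jj}z_j+b'_{1j})$.

By Liouville's theorem, their non-removable singularities are exactly the poles of these two tanh functions. Each set of poles is equally spaced on a vertical line. Comparing the spacings and the lines gives $|D_{jj}|=1$ and $b'_{1j}=D_{jj}b_{1j}$.

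After sign changes, the first layers therefore agree, and $F_1=F_1'$ on the open cube. Repeat the argument with $U_1$ as the covariate, and continue through layer $k-1$. The law of $U_{k-1}$ given $X$ is then the same in both models. Theorem 1(a), with covariate $U_{k-1}$, shows that the effect conditional on $U_{k-1}$ is also the same. Integrating over $U_{k-1}$ gives the same CATE. ∎
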